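# Minimum description length without false positives: the sharp penalty for possibly misspecified high-dimensional networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nodewise estimation of a network, a missed edge is often more acceptable than a spurious one. We ask when the minimiser of a minimum description length (MDL) criterion selects only true neighbours, if linear models are fitted to a possibly nonlinear response and no effect is assumed to be strong. For $p$ Gaussian predictors and a penalty of $\lambda$ per variable, we bound the probability of any false positive by $2p\,e^{-(\eta-\epsilon)\lambda}$ plus a term exponentially small in the sample size $n$. Here $\eta\in[0,1]$ is an explicit function of the covariance of the predictors. With smooth noise and a bounded signal-to-noise ratio, the bound holds for any number of true neighbours, and for a search over all models of size $o(n/\log(np))$. The resulting threshold $\lambda=\eta^{-1}\log p$ is sharp, including its constant. With a penalty larger by a constant factor, the search may cover all models of size up to $n/2$. Without any assumption on the noise, the bound holds for $o(\sqrt n)$ true neighbours.

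## 1 Introduction

When a large network is estimated from a small sample, some true edges will be too weak to find. One can still hope that the edges which are reported are real. In nodewise regression (Meinshausen and Bühlmann, 2006), this means that the selected neighbourhood $\hat S$ of a node should be contained in the true neighbourhood $S$.

Waldorp (2026) proposes to reach this goal by minimum description length. His Proposition 5.1 states that, for a possibly nonlinear response, fixed $n$, $|S|=d$ and increasing $p$, MDL gives $\hat S\subseteq S$ with probability at least $1-(d/p)e^{-(p-d)}$. The argument compares $S$ with its supersets. It does not treat a model that omits some true neighbours and includes a false one, and such models are the main danger when effects are weak. Section 2.3 shows that the statement also needs correction as printed.

For other information criteria, false positives are usually excluded by proving $\hat S=S$. Examples are Chen and Chen (2008), Foygel and Drton (2010), Kim et al. (2012), Roy et al. (2022), Gao and Aragam (2025), and the consistency theorem of Zhang et al. (2026) for code-length penalties. Demirkaya et al. (2022) treat misspecified models. Exact recovery requires every true effect to be detectable.

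Two papers come closer to our question. Zhu and Wu (2021) exclude false positives from best subsets smaller than $S$, given a lower bound on a signal margin and $d=O(\log p)$. Rognon-Vael et al. (2025) drop the minimum signal condition for $\ell_0$ penalties, assuming that the number of coefficients of intermediate size is bounded or grows moderately. Both assume a correct linear model. Song and Cheng (2018) conjecture that selection-consistent penalised estimators make no false discoveries under independent Gaussian designs when $p$ and $d$ grow slowly.

For the lasso, convexity reduces the question to checking a solution computed from the true neighbours alone (Wainwright, 2009). That argument is not available for MDL. A false node can enter together with any of $2^d$ subsets of $S$, and a union bound over these subsets costs a penalty of order $d$.

Our contribution is to remove this cost. We prove a finite-sample bound for the global minimiser, against all competing models, in which neither the number nor the strength of the true neighbours affects the exponent. To our knowledge this is the first such bound for an information criterion. It gives the conclusion conjectured by Song and Cheng for the $\ell_0$ penalty with estimated variance, without slow growth of $d$, and with correlation and misspecification allowed.

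Section 2 gives the setting. Section 3 states the main theorem and its consequences. Section 4 shows that the penalty is sharp and examines the role of the noise. The proofs are in the appendices.

## 2 Nodewise regression in the Gaussian graphical model

Let $Y\in\mathbb R^n$ hold the observations of one node, and let the $n\times p$ matrix $X$ hold those of the other nodes. For a set $J$ of predictors, $P_J$ is the orthogonal projection on the column space of $X_J$. We put $Q_J=I-P_J$ and $\hat\sigma_J^2=\|Q_JY\|^2/n$. Unmarked norms are Euclidean norms or operator norms.

### 2.1 Model misspecification

We fit linear models, but assume only the following.

**(A1)** The rows of $X$ are independent $N(0,\Sigma)$ with $\Sigma$ positive definite, and $Y$ is independent of $X_{S^c}$ given $X_S$.

**(A2)** Given $X_S$, the law of $Y$ is a mixture of densities $e^{-V}$ on $\mathbb R^n$, where $V$ is twice continuously differentiable and $\|\nabla^2V\|\le\sigma^{-2}$.

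The size $d=|S|$ may exceed $n$, and $S$ need not be the smallest set satisfying (A1).

The main example is $Y_i=f(X_{i,S})+\xi_i$, with any measurable $f$ and independent $N(0,\sigma^2)$ errors. Assumption (A2) also covers logistic and Student errors, error scales that depend on $X_S$ and are bounded below, and any response with an independent $N(0,\sigma^2I)$ component.

### 2.2 Separation between neighbours and other nodes

A minimiser cannot avoid a false node that is almost a copy of a true one. We therefore need to measure how well false nodes imitate true ones.

Write $\|b\|_\Sigma^2=b^\top\Sigma b$. Let $T\subseteq S^c$ have $m\ge1$ elements, and let $t\ne0$ be supported on $T$. Define $g(t)$, supported on $S$, by $\mathbb E(Xt\mid X_S)=Xg(t)$. Put
$$
s(t)=\|t-g(t)\|_\Sigma,\qquad z(t)=X(t-g(t))/s(t).
$$
Under (A1), $z(t)$ is $N(0,I_n)$ and independent of $(X_S,Y)$.

For $g$ supported on $S$, let
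$$
\|g\|_{(m)}=\min\Big\{\sum_l\|g_l\|_\Sigma:\ g=\sum_l g_l,\ \text{each $g_l$ supported on at most $m$ elements of $S$}\Big\}.
$$
For $\Sigma_{SS}=I$ this is the support norm of Argyriou et al. (2012). The *separation* of $T$ is
$$
\eta_T=\min_{t\neq0}\left(\frac{(\|t\|_\Sigma-\|g(t)\|_{(m)})_+}{s(t)}\right)^2 .
$$
Since $\|g\|_{(m)}\ge\|g\|_\Sigma$ and $\|t\|_\Sigma^2=\|g(t)\|_\Sigma^2+s(t)^2$, we have
$$
\sqrt{\eta_T}\le s(t)/\|t\|_\Sigma\le1. \tag{1}
$$

Three cases illustrate the definition.

- If $\Sigma_{SS^c}=0$, then $\eta_T=1$, whatever the correlations within $S$ and within $S^c$.
- With unit variances, $\eta_{\{j\}}=(1-\|\Sigma_{SS}^{-1}\Sigma_{Sj}\|_1)_+^2/\operatorname{var}(X_{1j}\mid X_{1,S})$. The numerator is the squared margin in the irrepresentable condition for the lasso.
- If the network is a tree, then $g(t)$ has at most $m$ non-zero entries. Hence $\eta_T=(1-\varrho)/(1+\varrho)$, where $\varrho$ is the largest canonical correlation between the nodes in $T$ and those in $S$.

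### 2.3 Why the sample size and the penalty must grow

Waldorp (2026) uses ridge residuals with parameter $\alpha>0$ and the model code length
$$
\tfrac12\operatorname{tr}(H_J)\log n+\log\det(X_J^\top X_J+\alpha I)+\log\big(\mathbb B^{|J|}(r_0)/\sigma^{|J|}\big). \tag{2}
$$
Here $H_J$ is the ridge hat matrix, and $\mathbb B^m(r_0)$ is the volume of an $m$-dimensional ball whose radius is the norm of the coefficients.

Fix $n$ and $\alpha$, take independent predictors with variances $2^{-j}$, and let $Y=X_1+\xi$ with Gaussian noise. As $p\to\infty$, the matrix $XX^\top$ stays bounded almost surely. So the ridge residual variances stay away from zero, as Proposition 5.1 of that paper requires. For the full model,
$$
\log\mathbb B^p(r_0)\le-\tfrac p2\log p+O(p),
$$
and all other terms are $O(p)$. This holds for the true radius and for the fitted one, which is at most $\|Y\|/(2\sqrt\alpha)$. The full model therefore eventually beats every subset of $S$, and $\mathbb P(\hat S\subseteq S)\to0$.

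No other rule gives a useful general result with $n$ fixed. Take $\Sigma=I$, and let $\mathbb P_j$ be the law under which $Y=X_j+\xi$. Let $L_j$ be its density with respect to the product of the marginal laws of $X$ and $Y$. Under that product law the $L_j$ are integrable and identically distributed, so
$$
\frac1p\sum_j\mathbb P_j(\hat S=\{j\})\le\frac1p\,\mathbb E\max_jL_j\to0 .
$$
With $n$ fixed, a rule can thus avoid false positives only by selecting nothing.

## 3 Nodewise selection in high dimensions

### 3.1 Minimum description length

We consider criteria of the form
$$
\operatorname{MDL}(J)=\frac n2\log\hat\sigma_J^2+\ell_0(|J|)+\ell_1(J),\qquad |J|\le k,
$$
where $1\le k<n$. The function $\ell_0$ is deterministic, with $\ell_0(m+1)-\ell_0(m)\ge\lambda$ for $0\le m<k$. The term $\ell_1(J)$ is a function of $X_J$, and makes room for Fisher information terms such as those in (2).

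By the *plain penalty* we mean $\ell_0(m)=\lambda m$ and $\ell_1=0$. For instance, $\lambda=\frac12\log n+\log p$ encodes the index and the value of each coefficient.

Let $\hat S$ minimise MDL. Ties are broken in favour of smaller sets, and then by a fixed order. Write $\hat\sigma=\hat\sigma_{\hat S}$, and let $\eta$ be the minimum of $\eta_T$ over $T\subseteq S^c$ with $1\le|T|\le k$.

**Theorem 3.1.** *For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that the following holds for $0<c\le c_\epsilon$. Assume (A1) and (A2), let $\kappa\ge1$, and suppose*
$$
\lambda\ge\tfrac12\log(np),\qquad k\log(np)\le cn/\kappa^2. \tag{3}
$$
*Let $\mathcal E$ be the event that $\hat\sigma\le\kappa\sigma$ and that $|\ell_1(J\cup\{j\})-\ell_1(J)|\le c\lambda$ for all $j$ and all $|J|<k$. Then, for every non-empty $T\subseteq S^c$,*
$$
\mathbb P(\hat S\setminus S=T,\ \mathcal E)\le e^{-(\eta_T-\epsilon)\lambda|T|}+e^{-2cn/\kappa^2}. \tag{4}
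$$
*Consequently,*
$$
\mathbb P(\hat S\not\subseteq S,\ \mathcal E)\le2(p-d)\,e^{-(\eta-\epsilon)\lambda}+e^{-cn/\kappa^2}. \tag{5}
$$
*If the Gaussian matrix $X_{S^c}$ is independent of $(X_S,Y)$, then $X_S$ may have any distribution, and both bounds hold with $\eta_T=\eta=1$.*

We prove this in Appendix B. On the event $\hat S\subseteq S$, MDL returns exactly the set it would have returned had the other $p-d$ nodes never been recorded.

The event $\mathcal E$ is easy to control. For the plain penalty, $\hat\sigma^2\le\|Y\|^2/n$, so a bounded signal-to-noise ratio suffices. If $d\le k$ and $\lambda d\le n$, then also $\hat\sigma\le e\,\hat\sigma_S$. Thus, for Gaussian noise and a function $f$ within distance $K$ of a linear one, $\kappa=e(2+K/\sigma)$ works with probability tending to one, however strong the linear part is.

In particular, suppose that $p\ge n\to\infty$, that $k\log p=o(n)$, that $\|Y\|^2=O_P(n\sigma^2)$, and that $\eta$ is bounded away from zero. Then, for the plain penalty and any fixed $\epsilon>0$,
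$$
\lambda\ge(1+\epsilon)\,\eta^{-1}\log p\quad\Longrightarrow\quad\mathbb P(\hat S\subseteq S)\to1. \tag{6}
$$

The proof has two parts. First, if false nodes are selected with coefficients $t$, then exchanging them for true nodes cannot shorten the description. This forces a large correlation between $z(t)$ and a partial residual. Exchanges of this kind are also used by Zhu and Wu (2021). Second, the true nodes that accompany the false ones are determined by $X_S$ and $Y-Xt$. We condition on these, rather than on $X_S$ and $Y$. The accompanying set is then fixed, and the noise in $Y$ leaves $z(t)$ almost as random as before.

### 3.2 Consequences

With a larger constant in the penalty, the restriction on $k$ can be lifted.

**Corollary 3.2.** *Assume (A1) and (A2), use the plain penalty, and minimise over all $|J|\le n/2$. For every $\epsilon\in(0,1)$ and $\kappa\ge1$ there are $c=c(\epsilon)>0$ and $C=C(\epsilon,\kappa)$ such that $\lambda\ge C\log(np)$ implies*
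$$
\mathbb P\big(\hat S\not\subseteq S,\ \|Y\|^2\le\kappa^2\sigma^2n\big)\le2p\,e^{-(\eta-\epsilon)\lambda}+3e^{-cn/\kappa^2}.
$$

Because $S$ may be large, we can take it to contain all predictors but one. This gives a result for a whole network, with no bound on degrees and no lower bound on edge weights.

**Corollary 3.3.** *Fix $\theta\in[0,1)$ and $\epsilon>0$. Consider a Gaussian graphical model on $p+1$ nodes with mean zero, unit variances and precision matrix $\Theta$, where $\sum_{i\ne j}|\Theta_{ji}|\le\theta\,\Theta_{jj}$ for all $j$. At every node use the plain penalty with*
$$
\lambda\ge\tfrac12\log n+(2+\epsilon)(1-\theta)^{-2}\log p,\qquad k\log(np)=o(n).
$$
*Then, with probability tending to one, no selected neighbourhood contains a false edge.*

Theorem 3.1 also gives a valid range for the code length (2). Combine (2) with least squares residuals, and let $k\log(np)=o(n)$. Fix $\alpha$, $r_0$ and $\sigma$, and keep the eigenvalues of $\Sigma$ in a fixed compact subset of $(0,\infty)$. Appendix C shows that (2) then has the required form, with
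$$
\lambda=\tfrac32\log n-\tfrac12\log k-O(1).
$$
So, for bounded $\kappa$, it avoids false positives with probability tending to one when $p\le(n^{3/2}k^{-1/2})^{\eta-2\epsilon}$. For larger $p$, and $\eta$ bounded away from zero, it suffices to add $(1+\epsilon)\eta^{-1}|J|\log p$ to (2).

### 3.3 Which neighbours are found

The same method shows that a neighbour which enters linearly is found at the usual signal strength, however the other neighbours enter.

**Proposition 3.4.** *Use the plain penalty, let the predictors have unit variances, and assume (3) with $c$ small enough depending on $\epsilon\in(0,1)$. Let $Y=\beta X_j+Y_0$, where $\beta\neq0$ and $Y_0$ satisfies (A1) and (A2) with $S=\{j\}^c$. Let $\gamma$ and $\tau^2$ be the population coefficients and residual variance in the regression of predictor $j$ on the other predictors. For every $w\ge0$, the event that $j\notin\hat S$, $|\hat S|<k$, $\hat\sigma\le\kappa\sigma$ and*
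$$
(1-\epsilon)\sqrt n\,|\beta|\tau/\hat\sigma\ \ge\ (1+\|\gamma\|_1)\sqrt{2\lambda}/\tau+w
$$
*has probability at most $e^{-w^2/2}+3e^{-cn/\kappa^2}$.*

For $\Sigma=I$ the required size of $|\beta|$ is about $\hat\sigma(\sqrt{2\lambda}+w)/\sqrt n$. This is the same as for thresholding in an orthogonal design.

## 4 Sharpness

### 4.1 The penalty

The constant in (6) cannot be lowered, for any $k$ in its range, even when the linear model is correct.

**Proposition 4.1.** *Fix $\theta\in[0,1)$ and $\epsilon\in(0,1)$, and let $d=k<p$. Let $X_i$ for $i\in S$, $Z_j$ for $j\notin S$, and $\xi$ be independent $N(0,I_n)$ vectors. Put*
$$
X_j=\frac\theta d\sum_{i\in S}X_i+\tau Z_j\quad(j\notin S),\qquad\tau^2=1-\theta^2/d .
$$
*Then $\eta=(1-\theta)^2/\tau^2$. Use the plain penalty, with $k\log(np)=o(n)$, $\lambda\to\infty$ and $\lambda\le(1-\epsilon)\eta^{-1}\log(p-d)$. There is $b=b_n$, with $db^2\to0$, such that $Y=b\sum_{i\in S}X_i+\xi$ gives $\mathbb P(\hat S\subseteq S)\to0$.*

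*If instead $1<\theta<\sqrt d$, then $\eta=0$, and the same failure occurs for every $\lambda\to\infty$ with $d\lambda=o(n)$.*

The second statement shows that some condition on $\Sigma$ is necessary.

### 4.2 The noise

Assumption (A2) excludes binary and noiseless responses. For neighbourhoods of moderate size it can be dropped.

**Proposition 4.2.** *Assume only (A1), and use the plain penalty. Suppose that (3) holds with $\kappa=1$, that $d\le k$, and that $d(d+\lambda)\le cn$, where $c$ is small enough depending on $\epsilon\in(0,1)$. Then*
$$
\mathbb P(\hat S\not\subseteq S)\le2(p-d)e^{-(\eta-\epsilon)\lambda}+e^{-cn}.
$$
*As in Theorem 3.1, if $X_{S^c}$ is independent of $(X_S,Y)$, then $X_S$ may be arbitrary and the bound holds with $\eta=1$.*

In that last setting the order $\sqrt n$ is the limit.

**Proposition 4.3.** *Let $d=k=2\lceil3\sqrt n\rceil$, and use the plain penalty with $\lambda\to\infty$ and $\lambda=o(\sqrt n)$. There are deterministic $X_S$ and $Y$ for which a single additional $N(0,I_n)$ predictor is selected with probability tending to one.*

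In this example exponentially many subsets of $S$ are tied, and the false node uses the one that suits it best. Theorem 3.1 shows that noise removes this possibility.

## 5 Conclusion and discussion

MDL can be relied on to select only true neighbours, also when the relations are nonlinear and many effects are weak. For this the model code must pay for naming each selected node among $p$ candidates. The price $\eta^{-1}\log p$ is sufficient, and it is necessary for the designs of Proposition 4.1. We do not claim that $\eta$ is the exact exponent for every individual covariance matrix. In practice $\eta$ is unknown, and choosing $\lambda$ amounts to assuming a lower bound on it.

The results concern the global minimiser, which can be expensive to compute. They leave open the sharp constant when $k\log p$ is proportional to $n$. They also leave open whether (A2) can be dropped for large $d$ when the observations are independent and all predictors are Gaussian.

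## Appendix A. Residuals of a selected model

We use two standard facts.

**(F1)** Let $G$ be an $N\times m$ matrix of independent standard normal variables. The events $\|G\|>\sqrt N+\sqrt m+w$ and $\min_{\|\omega\|=1}\|G\omega\|<\sqrt N-\sqrt m-w$ each have probability at most $e^{-w^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**(F2)** If $z$ has density $e^{-W}$ with $\nabla^2W\succeq aI$ and $a>0$, then $\operatorname{cov}(z)\preceq a^{-1}I$ (Brascamp and Lieb, 1976). Applying this to all exponential tilts and using Chernoff's bound gives $\mathbb P(\langle z-\mathbb Ez,\omega\rangle\ge w)\le e^{-aw^2/2}$ for unit vectors $\omega$ and $w\ge0$.

In both lemmas, $y\in\mathbb R^n$ has density $e^{-V}$ with $\|\nabla^2V\|\le\sigma^{-2}$.

**Lemma A.1.** *For an orthogonal projection $Q$ of rank $\nu\ge1$ and $a>0$, we have $\mathbb P(\|Qy\|^2\le a\sigma^2\nu)\le(ea)^{\nu/2}$.*

*Proof.* Given $(I-Q)y$, the vector $Qy$ has a density $e^{-W}$ on the range of $Q$, with the same bound on the Hessian. For every $v$ in that range,
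$$
1\ge e^{-W(v)}\int e^{-\langle\nabla W(v),b\rangle-\|b\|^2/(2\sigma^2)}\,db\ge e^{-W(v)}(2\pi\sigma^2)^{\nu/2}.
$$
A $\nu$-dimensional ball of squared radius $a\sigma^2\nu$ has volume at most $(2\pi ea\sigma^2)^{\nu/2}$. Multiplying the bounds on density and volume gives the claim. $\square$

The next lemma is the main tool. It is a one-sided analogue of the approximate normality of the debiased lasso under Gaussian designs (Javanmard and Montanari, 2018; Bellec and Zhang, 2022), and it holds for every selection rule. The proof uses Tweedie's formula (see Efron, 2011).

**Lemma A.2.** *Let $z\sim N(0,I_n)$ be independent of $y$, let $s>0$, and put $v=y-sz$. Let $x,K\ge1$ and $0<\delta\le1/2$ satisfy $200K^2x\le\delta^3n$. Let $\mathcal Q$ be a family of at most $e^x$ orthogonal projections, each of rank at least $n-x$. Let $Q(v)\in\mathcal Q$ be any measurable choice, and put $r=Q(v)v$. Then, for all $w\ge0$,*
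$$
\mathbb P\Big(\|r\|\le K\sigma\sqrt n,\ \ \langle z,r\rangle\ge-(1-\delta)sn+w\|r\|\Big)\le e^{-(1-\delta)w^2/2}+2e^{-x}.
$$

*Proof. Case 1: $s^2\le\delta\sigma^2$.* The density of $v$ is $q(v)=\mathbb E_z e^{-V(v+sz)}$, which is smooth and positive. Put $\psi=-\nabla\log q$.

The function $q(v)e^{\|v\|^2/(2\sigma^2)}$ is an average of log-convex functions, so it is log-convex by Hölder's inequality. Hence, for all $v$ and $b$,
$$
q(v+b)\ge q(v)\exp\big(-\langle\psi(v),b\rangle-\|b\|^2/(2\sigma^2)\big).
$$
Fix $Q\in\mathcal Q$, take $b=aQv$ with $a=\delta/(2K^2)$, and integrate over $v$. This gives
$$
\mathbb E\exp\Big(-a\langle\psi(v),Qv\rangle-\frac{a^2\|Qv\|^2}{2\sigma^2}\Big)\le\frac1{\det(I+aQ)}\le(1+a)^{-(n-x)}.
$$
By Markov's inequality and a union bound, outside an event that depends only on $v$ and has probability at most $e^{-x}$, every $Q\in\mathcal Q$ satisfies
$$
a\langle\psi(v),Qv\rangle\ge(n-x)\log(1+a)-\frac{a^2\|Qv\|^2}{2\sigma^2}-2x .
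$$
If also $\|r\|\le K\sigma\sqrt n$, then $\log(1+a)\ge a-a^2/2$ yields
$$
\langle\psi(v),r\rangle\ge n-aK^2n-3x/a\ge(1-\delta)n. \tag{7}
$$

Now condition on such a $v$. The vector $r$ is then fixed, and it is non-zero by (7). The conditional density of $z$ is proportional to $\exp(-\|z\|^2/2-V(v+sz))$, so (F2) applies with constant $1-\delta$. Differentiating the Gaussian kernel in the convolution $q$ gives $\mathbb E(z\mid v)=-s\psi(v)$. By (7), the conditional mean of $\langle z,r\rangle$ is at most $-(1-\delta)sn$. So (F2) bounds the conditional probability of the event by $e^{-(1-\delta)w^2/2}$.

*Case 2: $s^2>\delta\sigma^2$.* Use the normal tail bound given $y$, together with (F1). Outside an event of probability $2e^{-x}$, every $Q\in\mathcal Q$ satisfies
$$
\langle z,Qy\rangle\le2\sqrt x\,\|Qy\|,\qquad\|Qz\|\ge\sqrt n-4\sqrt x .
$$
For $Q=Q(v)$ we have $\|Qy\|\le\|r\|+s\|Qz\|$. Therefore
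$$
\langle z,r\rangle=\langle z,Qy\rangle-s\|Qz\|^2\le2\sqrt x\,\|r\|-s(\sqrt n-6\sqrt x)^2 .
$$
If $\|r\|\le K\sigma\sqrt n$, the right side is at most $-sn+14Ks\sqrt{xn/\delta}<-(1-\delta)sn$. The event of the lemma then does not occur. $\square$

## Appendix B. MDL selects no false neighbours (Theorem 3.1)

Fix $T$ with $m=|T|\le k$. We may assume $\eta_T>\epsilon$, since (4) is trivial otherwise. Below, $C$ depends only on $\epsilon$ and may change from line to line. We choose $\delta\le1/100$ small depending on $\epsilon$, and then $c\le\delta^2$ small depending on $\delta$ and $\epsilon$.

Put $x=cn/\kappa^2$. By (3), there are at most $(np)^k\le e^x$ sets of size at most $k$. Also by (3), taking $c$ small forces $n$, $\lambda$ and $x$ to be large, and gives $k\le x$ and $\kappa^2\le n$.

Each of the following events fails with probability at most $e^{-3x}$.

- **(G1)** $\big|\|Xb\|-\sqrt n\|b\|_\Sigma\big|\le\delta\sqrt n\|b\|_\Sigma$ for all $b$ with at most $k$ non-zero entries, and for all $b=t+g(t')$ with $t,t'$ supported on $T$.
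- **(G2)** $|\langle z(t),u\rangle|\le6\sqrt x\,\|u\|$ for all $t\ne0$ supported on $T$, all $A\subseteq S$ with $|A|\le k$, and all $u$ in the span of $X_A$ and $Y$.
- **(G3)** $\|Q_JY\|\ge\sigma\sqrt n/4$ for all $|J|\le k$.

For (G1), apply (F1) to at most $e^x+1$ subspaces of dimension at most $2k$.

For (G2), choose a $\Sigma$-orthonormal basis of $\{t-g(t)\}$. Then $z(t)=Z\omega$ for a unit vector $\omega$, where $Z$ is a standard normal $n\times m$ matrix independent of $(X_S,Y)$. Apply (F1) with $w=\sqrt{8x}$ to the projection of $Z$ on each span.

For (G3), condition on $X$ and on the mixing variable in (A2). Lemma A.1 with $a=1/8$ bounds the failure probability by $e^{x-n/4}$.

Call a set $B$ an *exchange* if $B=T$, or if $B\subseteq S$ and $|B|\le m$.

**Step 1: what the exchanges imply.** Assume (G1). Let $t\ne0$ be supported on $T$, let $r\in\mathbb R^n$, and put $h=Xt$ and $u=r+h$. Suppose that
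$$
\|Q_Bu\|^2\ge\|r\|^2-9\delta^2\|h\|^2\quad\text{for every exchange }B. \tag{8}
$$
We claim that
$$
\langle z(t),u\rangle\ge(\sqrt{\eta_T}-C\delta)\sqrt n\,\|h\|. \tag{9}
$$

Since $Q_Tu=Q_Tr$, the choice $B=T$ gives $\|P_Tr\|\le3\delta\|h\|$. Hence $|\langle r,h\rangle|\le3\delta\|h\|^2$. It follows that $\langle h,u\rangle\ge(1-3\delta)\|h\|^2$, and that every exchange satisfies
$$
\|P_Bu\|^2=\|u\|^2-\|Q_Bu\|^2\le(1+3\delta)^2\|h\|^2 .
$$
Apply this bound and (G1) to each term of an optimal decomposition of $g=g(t)$. We obtain
$$
\langle Xg,u\rangle\le(1+\delta)(1+3\delta)\sqrt n\,\|g\|_{(m)}\|h\| .
$$
Since $\eta_T>0$ implies $\|g\|_{(m)}\le\|t\|_\Sigma$, we get
$$
s(t)\langle z(t),u\rangle=\langle h,u\rangle-\langle Xg,u\rangle\ge\sqrt n\,\|h\|\big(\|t\|_\Sigma-\|g\|_{(m)}-11\delta\|t\|_\Sigma\big).
$$
By (1), $\|t\|_\Sigma\le s(t)/\sqrt\epsilon$. Dividing by $s(t)$ proves (9).

**Step 2: the size of the false fit.** From here to the end of Step 4, assume (G1)–(G3), $\mathcal E$, and $\hat S\setminus S=T$.

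Put $\hat A=\hat S\cap S$ and $\hat r=Q_{\hat S}Y$. Let $\hat t$ hold the least squares coefficients of $T$ in model $\hat S$. Put $\hat h=X\hat t$ and $\hat u=\hat r+\hat h$. Then $\hat r\perp\hat h$, and $Y-\hat u$ lies in the span of $X_{\hat A}$.

Comparing $\hat S$ with $\hat A$ gives $\|\hat u\|^2\ge\|Q_{\hat A}Y\|^2\ge\|\hat r\|^2e^{2(1-c)\lambda m/n}$. Hence
$$
n\|\hat h\|^2\ge2(1-c)\lambda m\|\hat r\|^2 .
$$
Also $\hat h\ne0$. Otherwise $\hat r=0$, and the smaller set $\hat A$ would tie with $\hat S$.

Comparing $\hat S$ with $\hat A\cup B$, for an exchange $B$, gives
$$
\|Q_B\hat u\|^2\ge\|Q_{\hat A\cup B}Y\|^2\ge\|\hat r\|^2e^{-4c\lambda m/n}\ge\|\hat r\|^2-4c\|\hat h\|^2 .
$$
So (8) and (9) hold for $(\hat t,\hat r)$. With (G2) this yields $\frac12\sqrt{\epsilon n}\,\|\hat h\|\le6\sqrt x\,\|\hat u\|$. As $x\le cn$, we conclude that $\hat r\ne0$ and that $\rho=\|\hat h\|/\|\hat r\|$ satisfies
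$$
2(1-c)\lambda m\le n\rho^2\le Cx,\qquad\rho\le\delta. \tag{10}
$$

**Step 3: a finite set of candidates.** By (G1), (G3), $\mathcal E$ and (10),
$$
\sigma\sqrt n/4\le\|\hat r\|\le\kappa\sigma\sqrt n,\qquad\sigma/(8\sqrt n)\le\|\hat t\|_\Sigma\le\kappa\sigma .
$$
Take a $\delta/4$-net of the $\Sigma$-unit sphere of vectors supported on $T$, and geometric grids of ratio $1+\delta/2$ for the two lengths. This gives a deterministic set $\mathcal N$ of pairs $(t,R)$ with $t\neq0$, one of which satisfies
$$
\|t-\hat t\|_\Sigma\le\delta\|\hat t\|_\Sigma,\qquad(1+\delta)\|\hat r\|\le R\le(1+3\delta)\|\hat r\|. \tag{11}
$$
Since $n$ is large,
$$
|\mathcal N|\le(9/\delta)^m(C\delta^{-1}\log n)^2\le n^{\delta m/2}\le\min(e^{\delta\lambda m},e^x).
$$

For each $(t,R)\in\mathcal N$, put $h=Xt$ and $v=Y-h$. Let $A$ minimise
$$
F(A)=\frac n2\log\frac{\|Q_Av\|^2}n+\ell_0(|A|+m)+\ell_1(A)
$$
among the sets $A\subseteq S$ with $|A|\le k-m$ and $\|Q_Av\|\le R$. Break ties by a fixed order, and take $A=\emptyset$ if no set qualifies. Put $r=Q_Av$ and $u=r+h$.

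This construction makes sense for every outcome, and $A$ is a function of $(X_S,v)$ alone.

**Step 4: one candidate has a large correlation.** Take the pair in (11). By (G1), $\|h-\hat h\|\le2\delta\|\hat h\|$. The sum $Q_{\hat A}v=\hat r+Q_{\hat A}(\hat h-h)$ is orthogonal, so
$$
\|Q_{\hat A}v\|^2\le(1+4\delta^2\rho^2)\|\hat r\|^2\le R^2 .
$$
Thus $\hat A$ qualifies, and $\|r\|\le R$. In particular,
$$
\|r\|\le2\kappa\sigma\sqrt n,\qquad\rho\|r\|\le(1+3\delta)\|\hat h\|\le(1+6\delta)\|h\|. \tag{12}
$$

The vector $Y-u$ lies in the span of $X_A$, so $\|Q_{A\cup B}Y\|\le\|Q_Bu\|$. For every exchange $B$, the optimality of $A$ and of $\hat S$ gives
$$
\begin{aligned}
F(A)\le F(\hat A)&\le\operatorname{MDL}(\hat S)+2n\delta^2\rho^2+c\lambda m\\
&\le\operatorname{MDL}(A\cup B)+2n\delta^2\rho^2+c\lambda m\\
&\le\frac n2\log\frac{\|Q_Bu\|^2}n+\ell_0(|A|+m)+\ell_1(A)+2n\delta^2\rho^2+2c\lambda m .
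\end{aligned}
$$
By (10), $c\lambda m\le n\delta^2\rho^2$. Hence $\|Q_Bu\|^2\ge(1-8\delta^2\rho^2)\|r\|^2$. With (12) this implies (8), and therefore (9).

Write $z=z(t)$ and $s=s(t)$. The $\Sigma$-inner product of $(t-g(t))/s$ and $t$ equals $s$. So (G1) and polarisation give $\langle z,h\rangle\le sn+3\delta n\|t\|_\Sigma$. Moreover, $sn\le n\|t\|_\Sigma\le2\sqrt n\,\|h\|$. Subtracting from (9) gives
$$
\langle z,r\rangle\ge-(1-\delta)sn+(\sqrt{\eta_T}-C\delta)\sqrt n\,\|h\| .
$$
By (10) and (12), it follows that
$$
\|r\|\le2\kappa\sigma\sqrt n,\qquad\langle z,r\rangle\ge-(1-\delta)sn+w\|r\|, \tag{13}
$$
where $w=(\sqrt{\eta_T}-C\delta)\sqrt{2\lambda m}>0$.

**Step 5: the probability.** Fix $(t,R)\in\mathcal N$, and condition on $X_S$ and on the mixing variable in (A2). Then $y=Y-Xg(t)$ has a density as in Appendix A. The vector $z$ is standard normal and independent of $y$, and $v=y-sz$.

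Apply Lemma A.2 to the family $\{Q_A:A\subseteq S,\ |A|\le k\}$, with $K=2\kappa$ and with $4x$ in place of $x$. Its condition reads $3200c\le\delta^3$, which holds for small $c$. So (13) has probability at most $e^{-(\eta_T-C\delta)\lambda m}+2e^{-4x}$.

Summing over $\mathcal N$ and adding the failure probabilities of (G1)–(G3) gives
$$
\mathbb P(\hat S\setminus S=T,\ \mathcal E)\le e^{-(\eta_T-C\delta)\lambda m}+5e^{-3x}.
$$
This proves (4).

To get (5), put $a=(p-d)e^{-(\eta-\epsilon)\lambda}$. We may assume $a\le1$. Summing (4) over the at most $e^x$ sets $T$ gives at most $e^a-1+e^{-x}\le2a+e^{-x}$.

Finally, if $X_{S^c}$ is independent of $(X_S,Y)$, take $g=0$ throughout. Then (G1) is needed only for vectors supported on $T$, and the distribution of $X_S$ is never used. $\square$

## Appendix C. Consequences (Sections 3.2 and 3.3)

**Proof of Corollary 3.2.** Take $c=\min(c_\epsilon,1/4)$. Apply Lemma A.1 to each $|J|\le n/2$, with $a=e^{-2}(np)^{-4|J|/n}$. The failure probabilities sum to at most $e^{-n/4}\sum_J(np)^{-|J|}\le2e^{-n/4}$. Outside this event, all these sets satisfy
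$$
\hat\sigma_J^2\ge\frac{\sigma^2}{2e^2}(np)^{-4|J|/n}.
$$
If $\|Y\|^2\le\kappa^2\sigma^2n$, comparison with the empty model gives
$$
(\lambda-2\log(np))\,|\hat S|\le\tfrac n2\log(2e^2\kappa^2).
$$
For $C$ large this implies $|\hat S|\le k=\lfloor cn/(\kappa^2\log(np))\rfloor$. If $k=0$, then $\hat S$ is empty. Otherwise $\hat S$ is also the minimiser over $|J|\le k$, and (5) applies. $\square$

**Proof of Corollary 3.3.** The regression of any node on all the others has coefficients of $\ell_1$ norm at most $\theta$. Its residual variance is therefore at least $1-\theta$. With probability tending to one, the data vector of every node has squared norm at most $2n$. Then $\mathcal E$ holds at all nodes, with $\kappa^2=2/(1-\theta)$.

Let $a$ and $j$ be non-adjacent. In the regression for node $a$, take $T=\{j\}$ and let $S$ contain all other predictors. Since $\Theta_{ja}=0$, the coefficients of $j$ on $S$ are $-\Theta_{ji}/\Theta_{jj}$. Hence $\eta_T\ge(1-\theta)^2$. Apply (4) with a sufficiently small fixed $\epsilon'$ in place of $\epsilon$, and sum over the at most $(p+1)^2$ pairs. The sum tends to zero. $\square$

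**The code length (2).** Write it as $\ell_0(|J|)+\ell_1(J)$, where
$$
\begin{aligned}
\ell_0(m)&=\tfrac32m\log n+\log(\mathbb B^m(r_0)/\sigma^m),\\
\ell_1(J)&=\tfrac12(\operatorname{tr}H_J-|J|)\log n+\log\det\big((X_J^\top X_J+\alpha I)/n\big).
\end{aligned}
$$
The increments of $\ell_0$ are $\frac32\log n-\frac12\log(m+1)+O(1)$.

On (G1), all eigenvalues of $X_J^\top X_J$ are of order $n$. So the first term of $\ell_1$ is $O(k\log n/n)$. Adding one predictor changes the second term by the logarithm of a Schur complement, which is $O(1)$. The condition on $\ell_1$ in $\mathcal E$ therefore holds with probability tending to one.

**Proof of Proposition 3.4.** Put $\delta=\epsilon/3$, $x=cn/\kappa^2$ and $s=|\beta|\tau$. Define
$$
z=-\operatorname{sign}(\beta)(X_j-X\gamma)/\tau,\qquad y=Y_0+\beta X\gamma,
$$
so that $Y=y-sz$. Let $r$ be the residual of the MDL minimiser among the sets that omit $j$. Given the other predictors, this minimiser is a function of $Y$. On the event in question it equals $\hat S$.

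Since $|\hat S|<k$, adding one predictor cannot lower MDL. Hence $\langle X_i,r\rangle^2\le2\lambda\|X_i\|^2\|r\|^2/n$ for all $i$. By (F1), outside an event of probability $e^{-x}$ all columns satisfy $\|X_i\|\le(1+\delta)\sqrt n$. Then
$$
|\langle z,r\rangle|\le(1+\delta)(1+\|\gamma\|_1)\sqrt{2\lambda}\,\|r\|/\tau .
$$
We have $\|r\|=\sqrt n\,\hat\sigma$ and $(1-\delta)/(1-\epsilon)\ge1+\delta$. The assumed lower bound on $|\beta|$ therefore gives
$$
\langle z,r\rangle+(1-\delta)sn\ge\frac{1-\delta}{1-\epsilon}\,w\|r\| .
$$
Apply Lemma A.2 with $K=\kappa$, conditionally on the other predictors and the mixing variable. Since $(1-\delta)^3\ge(1-\epsilon)^2$, it bounds the probability by $e^{-w^2/2}+2e^{-x}$. $\square$

## Appendix D. Sharpness (Section 4)

We use twice the following observation. If a model has residual $r$, then adding a column $X_j$ lowers $\frac n2\log\hat\sigma_J^2$ by at least
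$$
\frac n2\,\frac{\langle X_j,r\rangle^2}{\|X_j\|^2\|r\|^2}. \tag{14}
$$

**Proof of Proposition 4.1.** We first compute $\eta$ for $\theta<1$. Let $\|t\|=1$ and $m\le d$, and put $a=|\sum_jt_j|/\sqrt m\le1$. Then $s(t)=\tau$ and $g(t)=(\theta/d)(\sum_jt_j)\mathbf 1_S$. Averaging over the $m$-subsets of $S$ shows that $\|\mathbf 1_S\|_{(m)}\le d/\sqrt m$. Hence
$$
\|t\|_\Sigma-\|g(t)\|_{(m)}\ge\sqrt{\tau^2+a^2\theta^2/d}-a\theta\ge1-\theta,
$$
because the middle expression is non-increasing in $a$. Equality holds for $m=1$, so $\eta=(1-\theta)^2/\tau^2$. For $\theta>1$, the case $m=1$ gives $\eta=0$.

In both parts of the proposition $d\lambda=o(n)$. Take $b=(1-\delta)\sqrt{2\lambda/n}$ with a small fixed $\delta>0$. Then $\|X_S^\top X_S/n-I\|=o_P(1)$ and $\|Y\|^2=n(1+o_P(1))$. Also
$$
X_S^\top Y/\sqrt n=(1-\delta)\sqrt{2\lambda}\,\mathbf 1+\zeta,\qquad\|\zeta\|=o_P(\sqrt{\lambda d}).
$$
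In particular $\|P_SY\|^2=o_P(n)$.

Let $A$ minimise MDL among the subsets of $S$, and put $r=Q_AY$. Comparison with the empty set gives
$$
\sqrt{2\lambda|A|}\le(1+o_P(1))\|P_AY\|\le(1+o_P(1))\big((1-\delta)\sqrt{2\lambda|A|}+\|\zeta\|\big).
$$
So $|A|=o_P(d)$ and $\|P_AY\|=o_P(\sqrt{\lambda d})$. Since $\|\sum_{i\in S}X_i\|=O_P(\sqrt{nd})$, it follows that
$$
\frac1d\sum_{i\in S}\frac{\langle X_i,r\rangle}{\|r\|}=(1-\delta+o_P(1))\sqrt{2\lambda}.
$$

Given $r$, the variables $\langle Z_j,r\rangle/\|r\|$ are independent and standard normal. For $\theta<1$ we have $p-d\to\infty$, so their maximum is $(1+o_P(1))\sqrt{2\log(p-d)}$. Therefore
$$
\max_{j\notin S}\frac{\langle X_j,r\rangle}{\|r\|\sqrt{2\lambda}}\ge\theta(1-\delta)+\frac{1-\theta}{\sqrt{1-\epsilon}}-o_P(1).
$$
For $\theta>1$ the left side is at least $\theta(1-\delta)-o_P(1)$. In both cases the constant exceeds one when $\delta$ is small.

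Finally, $\max_j\|X_j\|^2=n(1+o_P(1))$, and $|A|<k$ with probability tending to one. By (14), some $A\cup\{j\}$ then beats every subset of $S$. $\square$

**Proof of Proposition 4.2.** Use the notation of Appendix B, with $x=cn$. Steps 1 and 2 use neither (A2), nor (G3), nor the bound on $\hat\sigma$. So on (G1), (G2) and $\hat S\setminus S=T$ we have (10), and (9) holds for $(\hat t,\hat r)$.

Comparing $\hat S$ with $S$ gives $\|Q_SY\|^2\ge(1-2\lambda d/n)\|\hat r\|^2$. Since $Q_S\hat u=Q_SY$, we obtain
$$
\|P_S\hat u\|^2\le\|\hat h\|^2+2\lambda d\,\|\hat r\|^2/n\le(1+2d/m)\|\hat h\|^2 .
$$
By (F1), $\|P_SZ\|\le\sqrt d+3\sqrt{\lambda m}$ outside an event of probability $e^{-2\lambda m}$. By (10) and $d(d+\lambda)\le cn$, we then have
$$
\langle z(\hat t),P_S\hat u\rangle^2\le(2d+18\lambda m)(1+2d/m)\|\hat h\|^2\le\delta^2n\|\hat h\|^2 .
$$
So (9) gives $\langle z(\hat t),Q_SY\rangle\ge(\sqrt{\eta_T}-C\delta)\sqrt n\,\|\hat h\|$. In particular $0<\|Q_SY\|\le\|\hat u\|\le(1+\delta)\|\hat r\|$. With (10) this yields
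$$
\frac{\|Z^\top Q_SY\|}{\|Q_SY\|}\ge(\sqrt{\eta_T}-C\delta)\sqrt{2\lambda m}.
$$

Given $(X_S,Y)$, the left side is the norm of a standard normal $m$-vector. As $\lambda$ is large, (F1) bounds the probability of this inequality by $e^{-(\eta_T-C\delta)\lambda m}$. Adding $e^{-2\lambda m}+2e^{-3x}$ gives (4) with $\kappa=1$ and without $\mathcal E$. Summing over $T$, and taking $g=0$ in the independent case, completes the proof as before. $\square$

**Proof of Proposition 4.3.** Let $D=d/2$, and let $a_0,a_1,\dots,a_D,b_1,\dots,b_D$ be orthonormal in $\mathbb R^n$. Take the columns of $X_S$ to be $\sqrt3\,a_i\pm b_i$ for $1\le i\le D$, and put
$$
Y=\sqrt n\,a_0+2\sqrt\lambda\sum_{i=1}^Da_i .
$$
Every subset of $S$ has residual sum of squares $n(1+o(1))$. The first column taken from a pair lowers this sum by $3\lambda$, and the second lowers it by $\lambda$. The data code length thus falls by $(\frac32+o(1))\lambda$ and $(\frac12+o(1))\lambda$, respectively. The best subsets of $S$ are therefore the $2^D$ sets with one column from each pair. They are tied, and their residuals are
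$$
r=\sqrt n\,a_0+\frac{\sqrt\lambda}2\sum_{i=1}^D(a_i\mp\sqrt3\,b_i).
$$

Let $z$ be the additional predictor. The most favourable choice of signs gives
$$
\langle z,r\rangle=\frac{\sqrt{3\lambda}}2\sum_{i=1}^D|\langle z,b_i\rangle|+O_P(\sqrt n)=\Big(\sqrt{27/(2\pi)}+o_P(1)\Big)\sqrt{n\lambda}.
$$
By (14), adding $z$ saves at least $(27/(4\pi)+o_P(1))\lambda$. This exceeds its cost $\lambda$ with probability tending to one. $\square$

## References

Argyriou, A., Foygel, R. and Srebro, N. (2012). Sparse prediction with the $k$-support norm. *Advances in Neural Information Processing Systems* 25.

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli* 28, 713–743.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* 22, 366–389.

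Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* 95, 759–771.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 317–366.

Demirkaya, E., Feng, Y., Basu, P. and Lv, J. (2022). Large-scale model selection in misspecified generalized linear models. *Biometrika* 109, 123–136.

Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association* 106, 1602–1614.

Foygel, R. and Drton, M. (2010). Extended Bayesian information criteria for Gaussian graphical models. arXiv:1011.6640.

Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Annals of Statistics* 46, 2593–2622.

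Kim, Y., Kwon, S. and Choi, H. (2012). Consistent model selection criteria on high dimensions. *Journal of Machine Learning Research* 13, 1037–1057.

Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the lasso. *Annals of Statistics* 34, 1436–1462.

Rognon-Vael, P., Rossell, D. and Zwiernik, P. (2025). Improving variable selection properties with data integration and transfer learning. arXiv:2502.15584.

Roy, S., Tewari, A. and Zhu, Z. (2022). High-dimensional variable selection with heterogeneous signals: a precise asymptotic perspective. arXiv:2201.01508.

Song, Q. and Cheng, G. (2018). Optimal false discovery control of minimax estimator. arXiv:1812.10013.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55, 2183–2202.

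Waldorp, L. (2026). High-dimensional networks and mean squared error for possibly misspecified models. arXiv:2608.13171.

Zhang, Y., Liu, W. and Yang, Y. (2026). A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.

Zhu, Z. and Wu, S. (2021). On sure early selection of the best subset. arXiv:2107.06939.
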